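\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Guess}{\mathsf{Guess}}
\newcommand{\Profile}{\mathsf{Profile}}
\DeclareMathOperator{\dist}{dist}

\title{Extracting Features from a Superposition by Gaussian Averaging}
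\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Liu states that a sum of ridge functions
\[
f(x)=\sum_{i=1}^n \sigma_i(v_i^\top x)
\]
can be learned in polynomial time from noisy queries, provided that the responses $\sigma_i$ are Lipschitz and the directions $v_i$ are pairwise separated. The number of terms may far exceed the dimension. The original proof locates the directions by a recursive search through Fourier space.

We give a short proof of the full theorem, including recovery of the directions, using only calculus and Hoeffding's inequality. It rests on one observation: a little Gaussian smoothing barely changes a Lipschitz function, while a lot of smoothing makes it nearly affine on any fixed interval. Averaging $f$ along a random line therefore leaves, with inverse polynomial probability, a single nonlinear feature, whose direction we read off from two gradients. Averaging over hyperplanes then checks this direction and recovers its response.
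\end{abstract}

\section{Introduction}

A common picture in interpretability is that a model stores each feature along a direction in its representation space, and that it stores more features than the space has dimensions. This is known as \emph{superposition} \cite{elhage}. Liu \cite{liu} turned the picture into a learning problem. There is an unknown function
\[
f(x)=\sum_{i=1}^n \sigma_i(v_i^\top x), \qquad x\in\R^d,
\]
which we may evaluate approximately at points of our choice, and we want to find both $f$ and the directions $v_i$. Liu proved that polynomial time suffices whenever the $\sigma_i$ are Lipschitz and no two directions are nearly parallel.

The proof in \cite{liu} has several layers. It shows that the Fourier transform of a windowed copy of $f$ is concentrated near $n$ lines, and that each nondegenerate feature has mass in a band of frequencies away from zero. It builds an estimator for this mass, searches for it one coordinate at a time, and bounds the branching of the search. The responses are recovered by truncated Fourier inversion. All of this is done for bounded responses, and a further reduction gives the general case. We know of no other proof.

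\begin{question}
Can the features be separated directly, by an elementary operation on $f$?
\end{question}

\paragraph{Main Result} We show that averaging is such an operation. We reprove Liu's learning theorem (Theorem~\ref{thm:main}) with all of its guarantees: unbounded Lipschitz responses, adversarial noise, uniform error on a ball, a hypothesis with $n$ features, and running time polynomial in $\log(1/\delta)$ for failure probability $\delta$. The theorem is Liu's, and our contribution is the algorithm and its proof. There is no Fourier analysis, no recursion, and no separate bounded case.

\paragraph{Note on Identifiability} The same algorithm finds every direction whose response is noticeably nonlinear, and reports no spurious direction (Corollary~\ref{coro:ident}). The role of nonlinearity is easy to see in our proof: symmetric averaging leaves affine functions unchanged, so it can only separate the nonlinear parts of the features.

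\paragraph{High Level Approach} Adding Gaussian noise of covariance $\Sigma$ to the input smooths the $i$th response at width $(v_i^\top\Sigma v_i)^{1/2}$. We choose $\Sigma$ to make one of these widths tiny and all the others huge. A covariance stretched along a random line does this often enough to \emph{guess} a direction. A covariance stretched along the hyperplane orthogonal to the guess lets us \emph{check} it. Each step takes one lemma.

\subsection{Related Work}

\paragraph{The Fourier approach.} The closest work is \cite{liu}. We borrow from it the use of Gaussian anti-concentration-type arguments to separate directions after a random projection, the simulation of derivatives by slight smoothing and finite differences, and the greedy removal of duplicates. Our averages are also relatives of its filters, since Gaussian smoothing multiplies the Fourier transform by a Gaussian weight. The search in \cite{liu} measures the total energy that passes through a filter, and learns a direction coordinate by coordinate. We evaluate the filtered function itself, whose gradients give all coordinates at once.

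\paragraph{Recovering ridge functions.} Reading the direction of one ridge function from its gradient is standard; see \cite{fsv}. Buhmann and Pinkus \cite{bp} identify sums of ridge functions through higher directional derivatives. Fornasier, Vyb\'iral and Daubechies \cite{fvd} use gradients and Hessians when the responses are smooth and the directions are linearly independent. A classical device in this area is that differentiating along $w\perp v_i$ removes the $i$th term. We use its counterpart, that averaging along $w$ preserves the $i$th term. Our hyperplane average is a Gaussian-weighted Radon transform, and the link between such transforms and ridge functions goes back to tomography \cite{ls}.

\paragraph{Learning ReLU networks.} Chen, Klivans and Meka \cite{ckm} recover ReLU neurons from queries by subtracting gradients on the two sides of a kink. We also subtract two gradients, with averaging supplying the isolation that the kink supplies there. Generating a list of candidates and then testing and pruning it is a familiar scheme. Diakonikolas, Diakonikolas, Wang and Zarifis \cite{ddwz} recently used it, with random probes that succeed with inverse polynomial probability, to learn positive combinations of ReLUs from Gaussian examples. Their probes and tests are based on Hermite moments.

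\section{Preliminaries}

\subsection{Ridge Functions (Features)}

A \emph{ridge function}, or \emph{feature}, is a map $x\mapsto\sigma(v^\top x)$, where the \emph{direction} $v\in\R^d$ is a unit vector and $\sigma:\R\to\R$ is the \emph{response}. Replacing $v$ by $-v$ and $\sigma(t)$ by $\sigma(-t)$ gives the same feature; we call this a \emph{sign flip}. Accordingly, we compare unit vectors by
\[
\dist(u,v)=\min(\norm{u-v},\norm{u+v}),
\]
which obeys the triangle inequality. Let $\angle(u,v)\in[0,\pi/2]$ be the angle between the lines spanned by $u$ and $v$. Then $\dist(u,v)=2\sin(\angle(u,v)/2)$, so
\begin{equation}\label{eq:sine}
\tfrac12\dist(u,v)\le\sin\angle(u,v)\le\dist(u,v).
\end{equation}
We write $e_1,\dots,e_d$ for the standard basis. For a function $\phi$ of one variable, $\norm{\phi}$ always means $\max_{|t|\le1}|\phi(t)|$.

\subsection{Learning Setup}

The target is a sum of features $f(x)=\sum_{i=1}^n\sigma_i(v_i^\top x)$. The learner may query a function $f_\sim$ with $|f_\sim(x)-f(x)|\le\eps$ for every $x\in\R^d$. As in \cite{liu}, it is given the parameters $d,n,L,\gamma$, and it can do real arithmetic and sample from Gaussian and uniform distributions.

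\begin{assumption}\label{assume}
Every $\sigma_i$ is $L$-Lipschitz and vanishes at $0$, and $\sin\angle(v_i,v_j)\ge\gamma$ for all $i\ne j$.
\end{assumption}

\subsection{Main Results}

We prove the two main results of \cite[Section 2.3]{liu} in the following form.

\begin{theorem}\label{thm:main}
Let $\eps',R>0$ and $\delta\in(0,1)$. There are a number $N=\mathrm{poly}(d,L,R,n,1/\gamma,1/\eps')$ and an algorithm using $\mathrm{poly}(N,\log(1/\delta))$ queries and time with the following guarantee. If Assumption~\ref{assume} holds and $\eps<1/N$, then with probability at least $1-\delta$ it outputs a sum of $n$ features
\[
\wt f(x)=\wt\sigma_1(u_1^\top x)+\dots+\wt\sigma_n(u_n^\top x)
\]
such that $|f(x)-\wt f(x)|\le\eps'$ whenever $\norm{x}\le R$.
\end{theorem}

\begin{corollary}\label{coro:ident}
The algorithm also outputs a number $s\le n$ such that, on the same event:
\begin{itemize}
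\item For every $j\le s$ there is an $i$ with $\dist(u_j,v_i)\le\eps'$.
\item If $\sigma_i$ has uniform distance at least $\eps'$ on $[-R,R]$ from every affine function, then there is a $j\le s$ with $\dist(u_j,v_i)\le\eps'$.
\end{itemize}
\end{corollary}

\begin{remark}
In \cite{liu} the dependence on $\log(1/\delta)$ is absorbed into $N$. That form follows on multiplying our $N$ by $1+\log(1/\delta)$. Both algorithms query points far outside the ball of radius $R$.
\end{remark}

\paragraph{Normalization} Increasing $L$ or $R$, or decreasing $\gamma$ or $\eps'$, preserves Assumption~\ref{assume} and can only strengthen the conclusions. So take $L,R\ge1$ and $\gamma,\eps'\le1$. Now replace $f(x)$ by $f(Rx)/(LR)$, do the same for $f_\sim$, and replace $\eps'$ by $\eps'/(LR)$. The directions do not change and the noise does not grow. Thus \emph{we assume from now on that $L=R=1$}. Every scale in the algorithm will be a power of one integer $K$. We set
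\begin{equation}\label{eq:params}
K=\left\lceil\frac{100\,nd}{\gamma\eps'}\right\rceil,\qquad N=K^{20},
\end{equation}
with no attempt to optimize exponents.

\section{Technical Overview}

\subsection{High Level Idea}

Smoothing a $1$-Lipschitz function at width $\rho$ moves it by at most $\rho$ and bounds its second derivative by $1/\rho$. Suppose that $w$ is almost exactly orthogonal to $v_i$ but not to any other $v_j$, and that we smooth $f$ very widely along $w$. The result is, locally,
\[
F(x)\approx\sigma_i(v_i^\top x)+(\text{an affine function of }x).
\]
The affine function cancels in $\nabla F(y)-\nabla F(0)$, leaving roughly a multiple of $v_i$. Being almost orthogonal to $v_i$ is a condition on one scalar, so a random $w$ meets it with inverse polynomial probability in any dimension. We can therefore afford to guess.

\subsection{Checking a Guess and Recovering the Function}

Given a candidate $u$, smooth $f$ at width $T$ in all directions orthogonal to $u$. The $j$th response is smoothed at width $T\sin\angle(u,v_j)$. If $u$ is far from every hidden direction, the result is nearly affine and we reject $u$. If $u$ is very close to $v_i$, then along $u$ we see $\sigma_i$ up to an affine function. We use this operation twice: with a large $T$ to certify that $u$ is accurate, and with a smaller $T$ to read off the response. What remains of $f$ is nearly affine and takes $d+1$ more queries.

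\subsection{Organization}

Section~\ref{sec:properties} contains two facts about functions of one variable, and Section~\ref{sec:estimate} computes Gaussian averages from queries. Section~\ref{sec:directions} finds the directions, Section~\ref{sec:function} recovers the function, and Section~\ref{sec:together} completes the proof.

\section{Properties of Functions}\label{sec:properties}

We measure nonlinearity by subtracting a chord.

\begin{definition}[Nonlinear Part]
For a continuous function $\phi$ on $[-1,1]$, let
\[
\phi^\circ(t)=\phi(t)-\tfrac{1+t}{2}\,\phi(1)-\tfrac{1-t}{2}\,\phi(-1).
\]
An index $i\in[n]$ is \emph{active} if $\norm{\sigma_i^\circ}\ge8/K$. Sign flips do not affect which indices are active.
\end{definition}

\begin{fact}\label{fact:chord}
The map $\phi\mapsto\phi^\circ$ is linear, sends affine functions to zero, and satisfies $\norm{\phi^\circ}\le2\norm{\phi}$. If $\phi$ is smooth, then $\norm{\phi^\circ}\le\frac12\norm{\phi''}$.
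\end{fact}
\begin{proof}
The first sentence is immediate. For the second, the functions $\frac12\norm{\phi''}(1-t^2)\pm\phi^\circ(t)$ are concave on $[-1,1]$ and vanish at both endpoints, so they are nonnegative.
\end{proof}

For $\rho\ge0$, write $\sigma^{[\rho]}(t)=\E\,\sigma(t+\rho Z)$, where $Z\sim\calN(0,1)$.

\begin{fact}\label{fact:smooth}
If $\sigma$ is $1$-Lipschitz, then $|\sigma^{[\rho]}-\sigma|\le\rho$ on $\R$. If moreover $\rho>0$, then $\sigma^{[\rho]}$ is smooth and $|(\sigma^{[\rho]})''|\le1/\rho$ on $\R$.
\end{fact}
\begin{proof}
The first bound holds because $\E|Z|\le1$. For the second, write $\sigma^{[\rho]}=\sigma*\kappa$, where $\kappa$ is the density of $\calN(0,\rho^2)$. Then $(\sigma^{[\rho]})''=\sigma'*\kappa'$, with $|\sigma'|\le1$ almost everywhere and $\int|\kappa'|=\E|Z|/\rho$.
\end{proof}

\section{Estimating Gaussian Averages}\label{sec:estimate}

For a positive semidefinite matrix $\Sigma$ and $X\sim\calN(0,\Sigma)$, define
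\[
F_\Sigma(x)=\E\,[f(x+X)-f(X)].
\]
Like $f$, this function is $n$-Lipschitz. Since $v_j^\top X$ is a centered Gaussian of variance $v_j^\top\Sigma v_j$,
\begin{equation}\label{eq:key}
F_\Sigma(x)=\sum_{j=1}^n\sigma_j^{[\rho_j]}(v_j^\top x)+\text{constant},\qquad\text{where }\rho_j=\sqrt{v_j^\top\Sigma v_j}.
\end{equation}

\begin{claim}\label{claim:sample}
Given $\Sigma$, a point $x$ with $\norm{x}\le K$, and $\delta_0\in(0,1)$, we can estimate $F_\Sigma(x)$ to within $3/N$, with probability at least $1-\delta_0$, from $O(K^4N^2\log(2/\delta_0))$ queries.
\end{claim}
\begin{proof}
Average $f_\sim(x+X)-f_\sim(X)$ over $m=\lceil2K^4N^2\log(2/\delta_0)\rceil$ independent draws of $X$. Replacing $f_\sim$ by $f$ changes the average by at most $2/N$. After this replacement each term has absolute value at most $nK\le K^2$. By Hoeffding's inequality \cite{hoeffding}, an average of $m$ independent variables in $[-B,B]$ misses its mean by more than $t$ with probability at most $2e^{-mt^2/(2B^2)}$. Take $B=K^2$ and $t=1/N$.
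\end{proof}

\begin{definition}[Averaging Oracle]
On input $\Sigma$ and $x$ with $\norm{x}\le K$, an \emph{averaging oracle} returns an arbitrary number $\wt F_\Sigma(x)$ within $3/N$ of $F_\Sigma(x)$.
\end{definition}

Sections~\ref{sec:directions} and~\ref{sec:function} assume such an oracle. We account for its cost and failure probability in Section~\ref{sec:together}.

\section{Direction Finding Algorithm}\label{sec:directions}

\subsection{Guessing a Direction}

The first subroutine smooths $f$ widely along a random line, and slightly in every direction so that gradients can be estimated. It returns the direction of a difference of two gradients.

\begin{algo}[$\Guess$]\leavevmode
\begin{enumerate}
\item Independently draw $w\sim\calN(0,I_d)$, a uniform $k\in[d]$, and a uniform $r\in[-d,d]$. Set
\[
y=re_k,\qquad\Sigma=K^{-2}I_d+K^{20}ww^\top,\qquad h=K^{-10}.
\]
\item Compute the vector $q\in\R^d$ with coordinates
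\[
q_\ell=\frac{\wt F_\Sigma(y+he_\ell)-\wt F_\Sigma(y)}{h}-\frac{\wt F_\Sigma(he_\ell)-\wt F_\Sigma(0)}{h}.
\]
\item Return $u=q/\norm{q}$, or $u=e_1$ if $q=0$.
\end{enumerate}
\end{algo}

\begin{lemma}[Guessing]\label{lem:guess}
Let $i$ be active. With probability at least $K^{-15}$, the pair $(w,y)$ is such that $\Guess$ returns a vector $u$ with $\dist(u,v_i)\le K^{-6}$, however the averaging oracle answers.
\end{lemma}
\begin{proof}
Put $\phi_j=\sigma_j^{[\rho_j]}$, where $\rho_j^2=K^{-2}+K^{20}(v_j^\top w)^2$. By \eqref{eq:key},
\begin{equation}\label{eq:grad}
\nabla F_\Sigma(y)-\nabla F_\Sigma(0)=\sum_{j=1}^nc_jv_j,\qquad c_j=\phi_j'(v_j^\top y)-\phi_j'(0).
\end{equation}

\emph{A good $w$ makes $c_j$ small for $j\neq i$.} Consider the event
\[
|v_i^\top w|\le K^{-11}\qquad\text{and}\qquad|v_j^\top w|\ge K^{-1}\quad\text{for all }j\ne i.
\]
The standard Gaussian density exceeds $1/5$ on $[-1,1]$, so the first condition has probability at least $\frac25K^{-11}$. Conditioned on $v_i^\top w$, each other $v_j^\top w$ is Gaussian with standard deviation $\sin\angle(v_i,v_j)\ge\gamma$, so its density is at most $1/(2\gamma)$. The second condition therefore fails with conditional probability at most $n/(\gamma K)\le1/100$. Hence the event has probability at least $K^{-11}/3$.

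Fix a $w$ in this event. Then $1/K\le\rho_i\le2/K$, and $\rho_j\ge K^9$ for $j\ne i$. Since $\norm{y}\le d$, Fact~\ref{fact:smooth} gives $|c_j|\le dK^{-9}$ for $j\ne i$.

\emph{A good $y$ makes $c_i$ large.} Let $\psi(t)=\phi_i(t)-\phi_i(0)-t\phi_i'(0)$, so that $c_i=\psi'(v_i^\top y)$. By Facts~\ref{fact:chord} and~\ref{fact:smooth},
\[
2\norm{\psi}\ge\norm{\psi^\circ}=\norm{\phi_i^\circ}\ge\norm{\sigma_i^\circ}-2\rho_i\ge4/K.
\]
As $\psi(0)=0$, the mean value theorem gives a $t_0\in[-1,1]$ with $|\psi'(t_0)|\ge2/K$. Since $|\psi''|\le1/\rho_i\le K$, we have $|c_i|\ge1/K$ whenever $|v_i^\top y-t_0|\le K^{-2}$.

With probability at least $1/d$, the index $k$ satisfies $|v_i^\top e_k|\ge1/d$. Given such a $k$, the number $v_i^\top y$ is uniform on an interval that contains $[-1,1]$ and has length at most $2d$. Thus $|c_i|\ge1/K$ with probability at least $1/(2d^2K^2)$ over $y$. Altogether, $w$ and $y$ are both good with probability at least $K^{-13}/(6d^2)\ge K^{-15}$.

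\emph{A good pair gives an accurate output.} Every $\rho_j$ is at least $1/K$, so the second partial derivatives of $F_\Sigma$ are bounded by $nK$. By Taylor's theorem and the accuracy of the oracle, each $q_\ell$ differs from the corresponding coordinate of \eqref{eq:grad} by at most $nKh+12/(Nh)\le2nK^{-9}$. Therefore
\[
\norm{q-c_iv_i}\le2n\sqrt d\,K^{-9}+ndK^{-9}\le K^{-8}.
\]
Since $|c_i|\ge1/K$, the vector $q/c_i$ is within $K^{-7}$ of the unit vector $v_i$. Normalizing it moves it by at most another $K^{-7}$, so $\dist(u,v_i)\le2K^{-7}\le K^{-6}$.
\end{proof}

\subsection{Checking a Direction}

The second subroutine takes a unit vector $u$ and a width $T$, and averages $f$ over the hyperplanes orthogonal to $u$.

\begin{algo}[$\Profile(u,T)$]\leavevmode
\begin{enumerate}
\item Set $\Sigma=T^2(I_d-uu^\top)$, and obtain $\wt F_\Sigma(tu)$ for every multiple $t$ of $K^{-2}$ in $[-1,1]$.
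\item Let $p$ be the piecewise linear interpolant of these values. Return $P=p^\circ$.
\end{enumerate}
\end{algo}

The output is piecewise linear, so $\norm{P}$ can be read from its values on the grid.

\begin{lemma}[Checking]\label{lem:check}
Let $T\ge K^2$ and $P=\Profile(u,T)$.
\begin{enumerate}
\item[(a)] If $\norm{P}\ge2/K$, then $\dist(u,v_j)\le K^2/T$ for some $j$.
\item[(b)] If $\norm{u-v_i}\le1/(KT)$, then $\norm{P-\sigma_i^\circ}\le6/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:key}, $F_\Sigma(tu)$ is a constant plus $\sum_j\phi_j(t)$, where now
\[
\phi_j(t)=\sigma_j^{[\rho_j]}(t\,v_j^\top u),\qquad\rho_j=T\sin\angle(u,v_j).
\]
Since $F_\Sigma$ is $n$-Lipschitz, $|p(t)-F_\Sigma(tu)|\le nK^{-2}+3/N\le1/(2K)$ on $[-1,1]$. Facts~\ref{fact:chord} and~\ref{fact:smooth}, together with \eqref{eq:sine}, now give
\begin{equation}\label{eq:profile}
\Big\lVert P-\sum_{j=1}^n\phi_j^\circ\Big\rVert\le\frac1K,\qquad\text{and}\qquad\norm{\phi_j^\circ}\le\frac1{2\rho_j}\le\frac1{T\dist(u,v_j)}\quad\text{if }u\ne\pm v_j.
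\end{equation}

(a) If $\dist(u,v_j)>K^2/T$ for every $j$, then \eqref{eq:profile} gives $\norm{P}\le1/K+n/K^2<2/K$.

(b) For $j\ne i$ we have $\dist(u,v_j)\ge\gamma-\norm{u-v_i}\ge\gamma/2$. Hence $\sum_{j\ne i}\norm{\phi_j^\circ}\le2n/(\gamma T)\le1/K$. For the remaining term, Fact~\ref{fact:smooth} and the Lipschitz bound on $\sigma_i$ give
\[
\norm{\phi_i-\sigma_i}\le\rho_i+|v_i^\top u-1|\le(T+1)\norm{u-v_i}\le2/K,
\]
so $\norm{\phi_i^\circ-\sigma_i^\circ}\le4/K$. Adding these two errors to the first bound in \eqref{eq:profile} gives $6/K$.
\end{proof}

\subsection{Direction Recovery Algorithm and Analysis}

\begin{algo}[Find Directions]\label{alg:directions}\leavevmode
\begin{enumerate}
\item Run $\Guess$ independently $M=\lceil K^{15}\log(2n/\delta)\rceil$ times.
\item Keep each candidate $u$ for which $\norm{\Profile(u,K^5)}\ge2/K$.
\item Greedily select and return a maximal set $u_1,\dots,u_s$ of kept candidates with $\dist(u_j,u_{j'})\ge\gamma/2$ for all $j\ne j'$.
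\end{enumerate}
\end{algo}

\begin{lemma}[Finding Directions]\label{lem:directions}
With probability at least $1-\delta/2$ over the pairs $(w,y)$, the following holds however the averaging oracle answers. We have $s\le n$ and, after reordering the features of $f$ and applying sign flips,
\begin{equation}\label{eq:found}
\norm{u_i-v_i}\le K^{-3}\text{ for all }i\le s,\qquad\text{and no index }i>s\text{ is active}.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:guess}, except with probability $n(1-K^{-15})^M\le\delta/2$, every active $i$ has a candidate $u$ with $\dist(u,v_i)\le K^{-6}$. This candidate is kept: after a sign flip if needed, Lemma~\ref{lem:check}(b) with $T=K^5$ shows that its profile has norm at least $8/K-6/K=2/K$.

By Lemma~\ref{lem:check}(a), every kept candidate $u$ has $\dist(u,v_j)\le K^{-3}$ for some $j$. Two candidates with the same $j$ are at distance at most $2K^{-3}<\gamma/2$. Two with different $j$ are at distance at least $\gamma-2K^{-3}>\gamma/2$. So Step 3 selects exactly one candidate for each $j$ that occurs, and every active index occurs.
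\end{proof}

\section{Function Recovery}\label{sec:function}

One more call to $\Profile$ for each direction gives the nonlinear parts of the responses. We then fit the affine remainder, keeping the total number of features at $n$.

\begin{lemma}[From Directions to the Function]\label{lem:function}
Given $u_1,\dots,u_s$ satisfying \eqref{eq:found}, we can compute in polynomial time a sum $\wt f$ of $n$ features with $|f-\wt f|\le\eps'$ on the unit ball. This takes $s$ calls to $\Profile$ and $d+1$ queries to $f_\sim$.
\end{lemma}
\begin{proof}
Let $P_i=\Profile(u_i,K^2)$, extended by zero outside $[-1,1]$, and let $g(x)=\sum_{i\le s}P_i(u_i^\top x)$. Throughout the proof, $\norm{x}\le1$. The chord of $\sigma_i$ has some slope $\beta_i\in[-1,1]$. So $\sigma_i^\circ$ is $2$-Lipschitz, and for some $a\in\R$,
\[
f(x)=\sum_{i=1}^n\sigma_i^\circ(v_i^\top x)+a+b^\top x,\qquad b=\sum_{i=1}^n\beta_iv_i.
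\]
For $i\le s$, Lemma~\ref{lem:check}(b) gives $|P_i(u_i^\top x)-\sigma_i^\circ(v_i^\top x)|\le6/K+2K^{-3}\le8/K$. For $i>s$ we have $\norm{\sigma_i^\circ}<8/K$. Hence
\begin{equation}\label{eq:residual}
|f(x)-g(x)-a-b^\top x|\le8n/K.
\end{equation}
In particular, $f_\sim-g$ is within $9n/K$ of $a+b^\top x$. Set $\wt a=(f_\sim-g)(0)$ and $\wt b_\ell=(f_\sim-g)(e_\ell)-\wt a$ for $\ell\in[d]$. Then
\[
|\wt a-a|\le9n/K,\qquad\norm{\wt b-b}\le18n\sqrt d/K.
\]
We output $\wt f(x)=g(x)+\wt a+\wh b^\top x$, with $\wh b$ chosen as follows.
\begin{itemize}
\item If $s<n$, take $\wh b=\wt b$. An affine function is a single feature, so $\wt f$ has $s+1\le n$ features, and we pad with zero features.
\item If $s=n$, take $\wh b=\Pi\wt b$, where $\Pi$ is the orthogonal projection onto the span of $u_1,\dots,u_n$. Solve a linear system to write $\wh b=\sum_i\lambda_iu_i$. Then $\wt f$ is a sum of $n$ features with responses $P_i(t)+\lambda_it+\wt a/n$. Moreover $\norm{\Pi b-b}\le\norm{\sum_i\beta_i(u_i-v_i)}\le nK^{-3}$, so $\norm{\wh b-b}\le\norm{\wt b-b}+nK^{-3}$.
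\end{itemize}
In both cases $\norm{\wh b-b}\le19n\sqrt d/K$. With \eqref{eq:residual} and \eqref{eq:params}, this gives
\[
|f(x)-\wt f(x)|\le(8+9+19)\,n\sqrt d/K\le\eps'.\qedhere
\]
\end{proof}

\section{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:directions}, abort if $s>n$, and otherwise run the procedure of Lemma~\ref{lem:function}. Each of the $M$ candidates costs $2d+2$ oracle calls in $\Guess$, and $2K^2+1$ calls in each of at most two runs of $\Profile$. The total is at most $Q=5K^2M$ calls. Answer each of them by Claim~\ref{claim:sample}, with fresh samples and $\delta_0=\delta/(2Q)$. The number of queries and the running time are then polynomial in $K$ and $\log(1/\delta)$.

With probability at least $1-\delta/2$, every answer is within $3/N$ of the truth. With probability at least $1-\delta/2$, the pairs $(w,y)$ lie in the event of Lemma~\ref{lem:directions}. When both happen, \eqref{eq:found} holds and Lemma~\ref{lem:function} gives the required $\wt f$.
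\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:ident}]
The first item follows from \eqref{eq:found}, since $K^{-3}\le\eps'$. For the second, $\sigma_i-\sigma_i^\circ$ is affine, so the hypothesis gives $\norm{\sigma_i^\circ}\ge\eps'\ge8/K$. Thus $i$ is active, and \eqref{eq:found} supplies a returned direction within $K^{-3}$ of $\pm v_i$.
\end{proof}

\end{document}
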